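# Sharp Holley–Stroock Constants at Low Temperature under a Curvature Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a lemma of Holley and Stroock, an energy of oscillation $M$ multiplies the logarithmic Sobolev constant of a measure by at most $e^M$. We study how far this can be improved for gradient Dirichlet forms. For no absolutely continuous reference measure can the factor be lowered below $\cosh^2(M/2)$. Over reference measures with Bakry–Émery curvature at least 1, in all dimensions, we find the optimal Poincaré constant for every $M$ and the optimal logarithmic Sobolev constant for all sufficiently large $M$. The two then coincide, and a Gaussian measure with a central barrier attains them. For every $M$, both lie between $Be^M$ and $Be^M(1+e^{-M})^2$, where $B=0.4788\ldots$.

## 0. Introduction

The analysis of simulated annealing in [9] rests on estimates for the Gibbs measures $e^{-\beta U}\mu/Z_\beta$. When nothing is known about $\mu$ beyond a logarithmic Sobolev inequality, the freezing schedule obtained there is dictated by a perturbation lemma (Lemma (3.13) of [9]; see also [8]). Its authors remark that in this situation the lemma "seems to be optimal." Our purpose is to find out how much room it leaves. We absorb $\beta$ into $U$, so that low temperature means large oscillation.

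Let $\nu$ be a finite, absolutely continuous measure on a Riemannian manifold, and let $\langle\cdot\rangle$ denote the $\nu$-average. Set

$$\operatorname{Var}_\nu(f)=\int(f-\langle f\rangle)^2d\nu,\qquad \operatorname{Ent}_\nu(f^2)=\int f^2\log\frac{f^2}{\langle f^2\rangle}\,d\nu .$$

Let $P(\nu)$ and $L(\nu)$ be the least constants for which

$$\operatorname{Var}_\nu(f)\le P(\nu)\int|\nabla f|^2d\nu,\qquad \operatorname{Ent}_\nu(f^2)\le 2L(\nu)\int|\nabla f|^2d\nu$$

for all bounded Lipschitz $f$. Neither depends on the normalization of $\nu$, and $P(\nu)\le L(\nu)$. As observed in [9],

$$\operatorname{Ent}_\nu(f^2)=\inf_{b>0}\int\Big(f^2\log\frac{f^2}{b^2}-f^2+b^2\Big)d\nu \tag{0.1}$$

with a non-negative integrand. The entropy therefore increases with $\nu$, and the lemma in question follows:

$$L(e^{-U}\mu)\le e^ML(\mu)\quad\text{if } 0\le U\le M. \tag{0.2}$$

Throughout, $U$ is only assumed to be measurable, $M>0$, and $\varepsilon\equiv e^{-M}$.

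Most often, (0.2) is applied to a probability measure $\mu=e^{-V}d\mathrm{vol}$ on a complete connected manifold, with $V$ smooth and

$$\operatorname{Ric}+\operatorname{Hess}V\ge1. \tag{0.3}$$

Then $L(\mu)\le1$ by [2]. Let $P_M$ and $L_M$ be the suprema of $P(e^{-U}\mu)$ and $L(e^{-U}\mu)$ over all such $\mu$, in all dimensions, and all $0\le U\le M$. Thus $P_M\le L_M\le e^M$.

A simple example shows what to expect. Let $\gamma$ be the standard Gaussian measure on the line and $\varphi$ its density. Put

$$Q(r)=\int_r^\infty\varphi\,dx,\qquad I(r)=\int_0^r\frac{dx}{\varphi},\qquad B=\max_{r>0}Q(r)I(r).$$

Numerically $B=0.4788\ldots$. The proofs use only $B>0.476$, which follows from $Q(0.9)>0.184$ and $I(0.9)>2.59$. Let $\gamma_{M,r}=e^{-U}\gamma$, where $U=M$ on $(-r,r)$ and $U=0$ elsewhere. The continuous function which equals $I$ on $[-r,r]$ and is constant on either side has variance at least $2Q(r)I(r)^2$ and energy $2\varepsilon I(r)$. Hence, for a maximizing $r$,

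$$P_M\ge P(\gamma_{M,r})\ge Be^M. \tag{0.4}$$

We will show that no other geometry, dimension or energy does appreciably worse:

$$Be^M\le P_M\le L_M\le Be^M(1+e^{-M})^2\quad\text{for every }M. \tag{0.5}$$

Moreover, $P_M=\max_rP(\gamma_{M,r})$ for every $M$, and $L_M=P_M$ once $M$ exceeds an absolute constant $M_0$. We do not compute $M_0$, and we do not decide whether $L_M=P_M$ for smaller $M$.

The closest earlier result known to us is due to Piccinini and Spagnolo [11], who found the worst Poincaré constant of a weight with prescribed bounds on the circle. Related eigenvalue problems arise for two-phase conductors [1, 7], and we borrow from that subject the use of laminates and of rearranged coefficients. The number $B$ is the Muckenhoupt constant [10] of $\gamma$. However, the criteria of [10] and [5] determine $P$ and $L$ only up to universal factors, and only on the line. Estimates better than (0.2) are known under further hypotheses, such as log-concavity of the perturbed measure [4, 6]. For a merely bounded $U$, we know of no earlier improvement on $L_M\le e^M$; see [12] for a recent account of the lemma.

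In Sect. 1 we prove a lower bound which applies to each individual reference measure (Theorem (1.1)), and we reduce the upper bounds to the line. In Sect. 2 we compute $P_M$ (Theorem (2.2)). Most of the work is in Sect. 3. Following an idea of Rothaus [13], we show there that $L_M>P_M$ would produce a non-constant extremal function. For large $M$, optimizing the energy as well forces a single barrier, whose endpoints would violate the convexity of the Gaussian hazard rate. The conclusions are collected in Theorem (3.17).

## 1. General Results

Our first result shows that, whatever the reference measure, (0.2) cannot be improved by more than a factor 4.

**(1.1) Theorem.** *For every absolutely continuous probability measure $\mu$ on a Riemannian manifold,*

$$\sup_{0\le U\le M}L(e^{-U}\mu)\ge\cosh^2(M/2)\,L(\mu).$$

*The same is true with $P$ in place of $L$.*

*Proof.* Let $\chi$ have period 1, with $\chi=1$ on $[0,\frac12)$ and $\chi=\varepsilon$ on $[\frac12,1)$. Its arithmetic and harmonic means are $A=(1+\varepsilon)/2$ and $H=2\varepsilon/(1+\varepsilon)$. Given a bounded Lipschitz $f$, set $w_n=\chi(nf)$ on $\{\nabla f\ne0\}$ and $w_n=1$ elsewhere, and put

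$$f_n=H\int_0^f\frac{d\tau}{\chi(n\tau)}.$$

Then $f_n\to f$ uniformly. The restriction of $\mu$ to $\{\nabla f\neq0\}$ has an absolutely continuous image under $f$. On that set, the Riemann–Lebesgue lemma therefore gives $w_n\to A$ and $1/w_n\to1/H$ in the weak* sense. Since $A\le1$ and the entropy increases with the measure,

$$\lim_n\operatorname{Ent}_{w_n\mu}(f_n^2)\ge A\operatorname{Ent}_\mu(f^2),\qquad \lim_n\int|\nabla f_n|^2w_n\,d\mu=H\int|\nabla f|^2d\mu .$$

Finally, $A/H=\cosh^2(M/2)$. The variance is treated in the same way. Q.E.D.

For the upper bounds we use the isoperimetric inequality of Bakry and Ledoux [3]: under (0.3), a Borel set of measure $Q(z)$ has Minkowski boundary measure at least $\varphi(z)$.

By an *$\varepsilon$-pair* we mean two measurable functions $p,q:\mathbb R\to[\varepsilon,1]$ with $p+q=1+\varepsilon$. We write

$$D_q(f)=\int\frac{(f')^2}{q}\,d\gamma .$$

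**(1.2) Lemma.** *Suppose that $\operatorname{Ent}_{p\gamma}(F^2)\le2CD_q(F)$ for every $\varepsilon$-pair and every bounded, non-decreasing, Lipschitz $F\ge0$. Then $L_M\le Ce^M$. Similarly, $\operatorname{Var}_{p\gamma}(F)\le CD_q(F)$ for all such $p,q,F$ implies $P_M\le Ce^M$.*

*Proof.* Let $\mu$ satisfy (0.3), put $w=e^{-U}$, and let $f$ be bounded and Lipschitz. We may take $f\ge0$. Let $F$ be a non-decreasing function whose law under $\gamma$ is that of $f$ under $\mu$. Define

$$G(x)=E_\mu\big[\,|\nabla f|\;\big|\;f=F(x)\big],\qquad p(x)=E_\mu\big[\,w\;\big|\;f=F(x)\big],\qquad q=1+\varepsilon-p.$$

If $x<y$ and $F(x)<\tau<F(y)$, then $\mu(f>\tau)=Q(z)$ for some $z\in[x,y]$. The isoperimetric and co-area inequalities thus give

$$(F(y)-F(x))\min_{[x,y]}\varphi\le\int_{\{F(x)<f<F(y)\}}|\nabla f|\,d\mu\le\int_x^yG\,d\gamma .$$

Hence $F$ is Lipschitz and $F'\le G$ almost everywhere.

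Because $w\in[\varepsilon,1]$, we have $\varepsilon/w\le1+\varepsilon-w$. By the conditional Schwarz inequality,

$$G(x)^2\le\frac{q(x)}{\varepsilon}\,E_\mu\big[\,w|\nabla f|^2\;\big|\;f=F(x)\big].$$

Therefore $D_q(F)\le e^M\int|\nabla f|^2w\,d\mu$. On the other hand, the image of $p\gamma$ under $F$ is the image of $w\mu$ under $f$. So the two entropies agree, as do the two variances. Q.E.D.

## 2. The Spectral Gap

For $\lambda>0$, consider the equation

$$z'=\max\{1+\varepsilon\lambda z^2,\ \varepsilon+\lambda z^2\}-xz,\qquad z(0)=0. \tag{2.1}$$

Its solution is positive for $x>0$. Let $\Lambda=\Lambda(\varepsilon)$ be the infimum of those $\lambda$ for which it blows up at a finite $x>0$.

**(2.2) Theorem.** *For every $M>0$,*

$$P_M=\max_{r>0}P(\gamma_{M,r})=\frac{e^M}{\Lambda},\qquad B\le\frac1\Lambda\le(1+\varepsilon)^2B .$$

We will deduce this from two lemmas.

**(2.3) Lemma.** *For every $\varepsilon$-pair and every bounded, locally absolutely continuous $f$, one has $\Lambda\operatorname{Var}_{p\gamma}(f)\le D_q(f)$.*

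*Proof.* Take $\lambda<\Lambda$. We may assume that $f(0)=0$ and $D_q(f)<\infty$. Since $z'+xz\ge q+\lambda pz^2$,

$$\Big(\frac{f^2\varphi}{z}\Big)'\le\Big(\frac{2ff'}{z}-\frac{qf^2}{z^2}-\lambda pf^2\Big)\varphi\le\Big(\frac{(f')^2}{q}-\lambda pf^2\Big)\varphi . \tag{2.4}$$

As $x\downarrow0$, we have $z\sim x$ and $f^2=o(x)$. Integration gives $\lambda\int_0^\infty f^2p\,d\gamma\le\int_0^\infty(f')^2q^{-1}d\gamma$. Add the corresponding inequality on the negative half-line, and let $\lambda\uparrow\Lambda$. Q.E.D.

**(2.5) Lemma.** *Suppose that the solution of (2.1) blows up, and put $k=(1+\varepsilon)\sqrt\lambda$. Then there is an $r\in[1/k,k]$ such that*

$$P(\gamma_{M,r})\ge e^M/\lambda,\qquad 1/\lambda\le(1+\varepsilon)^2Q(r)I(r).$$

*Proof.* Let $b$ be the point of blow-up. Wherever $\lambda z^2=1$, we have $z'=(k-x)/\sqrt\lambda$. This is non-negative at the last such point, and hence positive at any earlier one. Let $r$ be the first such point. Then $r\le k$, $\lambda z^2\le1$ on $[0,r]$, and $\lambda z^2\ge1$ on $[r,b)$. Also $r\ge1/k$, because $z'\le1+\varepsilon$ on $[0,r]$.

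Take $(p,q)=(\varepsilon,1)$ on $(-r,r)$ and $(p,q)=(1,\varepsilon)$ elsewhere. Then $p\gamma=\gamma_{M,r}$ and $1/q=e^Mp$. Let $f>0$ solve $f'=qf/z$ on $(0,b)$, and extend it to a continuous odd function which is constant on $[b,\infty)$. It is Lipschitz, since $1/z=1/x+O(x)$ near 0. Equality holds in (2.4) on $(0,b)$, and $f^2\varphi/z$ vanishes at both ends. Hence $\lambda\operatorname{Var}_{p\gamma}(f)\ge D_q(f)$, which is the first assertion.

Next, $(z/\varphi)'\le(1+\varepsilon)/\varphi$ on $[0,r]$, while $(\varphi/z)'\ge-(1+\varepsilon)\lambda\varphi$ on $[r,b)$. Integrating, we get

$$\lambda^{-1/2}\le(1+\varepsilon)\varphi(r)I(r),\qquad \lambda^{-1/2}\le(1+\varepsilon)Q(r)/\varphi(r).$$

The second assertion is the product of these. Q.E.D.

*Proof of Theorem (2.2).* Lemmas (1.2) and (2.3) give $P_M\le e^M/\Lambda$. By (0.4), then, $1/\Lambda\ge B$. Now apply Lemma (2.5) along a sequence $\lambda\to\Lambda$ for which the points $r$ converge. It remains to note that $P(\gamma_{M,r})$ is continuous in $r>0$. This follows from a piecewise linear change of variables which carries $[-r,r]$ onto $[-r',r']$, is the identity outside a fixed compact set, and has slopes tending to 1 as $r'\to r$. Q.E.D.

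*Remark.* For $P$, Theorem (1.1) is sharp. Take $\mu=\frac12e^{-|x|}dx$, for which $P(\mu)=4$. Use (2.4) with $e^{-x}$ in place of $\varphi$ and with $p=e^{-U}$, $q=\varepsilon/p$, $z\equiv1+\varepsilon$, $\lambda=z^{-2}$. The result is $P(e^{-U}\mu)\le4\cosh^2(M/2)$.

## 3. The Logarithmic Sobolev Constant

We begin with the calculus which will be needed. For $u\in\mathbb R$, define $s(u)\ge0$ and $a(u)>0$ by

$$s(u)^2=ue^{2u}-\tfrac12(e^{2u}-1),\qquad a(u)=\frac{|u|e^u}{s(u)},\qquad a(0)=1.$$

When $f=e^u$ and $b=1$, the integrand in (0.1) is $2s(u)^2$. Note that $(s^2)'=2ue^{2u}$ and

$$a(u)^{-2}=2\int_0^1(1-\tau)e^{-2u\tau}d\tau .$$

Thus $a$ is smooth and increasing, and $a(u)\to0$ as $u\to-\infty$.

**(3.1) Lemma.**

i) *$\max\{1,u\}\le a(u)^2\le1+u$ for $u\ge0$.*

ii) *$|a(u)-1|\le|u|/3$ for all $u$.*

iii) *The function $\log s^2-\frac94a^2$ is non-decreasing on $(0,4]$.*

iv) *$e^{2u}Q\big(\frac32\sqrt{1+u}\big)>1$ for $u\ge4$.*

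*Proof.* In i), the lower bound follows from $a(0)=1$ and $s^2\le ue^{2u}$. The upper bound reduces to $\tanh u\le u$.

For ii), let $u>-3$. Then $a(u)-1-u/3$ has the sign of $N(u)-1$, where

$$N(u)=e^{2u}\Big(1-2u+\frac{18u^2}{(3+u)^2}\Big),\qquad N(0)=1,\qquad N'(u)=-\frac{4u^4e^{2u}}{(3+u)^3}.$$

So $1\le a\le1+u/3$ for $u\ge0$, and $1+u/3\le a\le1$ for $-3<u\le0$. The case $u\le-3$ is trivial.

Differentiation reduces iii) to $(5-u)e^{2u}\ge5+9u$. The left side is convex on $[0,4]$, and the right side is its tangent at 0.

For iv), put $x=\frac32\sqrt{1+u}$ and use $Q(x)\ge x\varphi(x)/(1+x^2)$. The resulting lower bound exceeds $1.1$ at $u=4$. Its logarithmic derivative in $u$ is at least $2-\frac98-\frac1{2(1+u)}>0$. Q.E.D.

Let $h=\varphi/Q$ be the Gaussian hazard rate. It increases from 0 to $\infty$, so we may define $T$ on $(0,\infty)$ by $T(h(t))=-\log Q(t)$.

**(3.2) Lemma.** *One has $0<T'(y)\le\Gamma(y)\equiv\frac12\big(y+\sqrt{y^2+4}\big)$. Moreover, for $0<k\le\frac32$ and $c>0$,*

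$$T(ka(c))-T(ka(-c))\le\tfrac{41}{30}\,kc .$$

*Proof.* With $d=h(t)-t>0$, we have $h'=hd$, $T'(h)=1/d$, and $h''=h(d^2+hd-1)$. Sampford [14] proved that $h''>0$ on the whole line. This gives $1/d\le\Gamma(h)$.

The difference to be estimated is therefore at most $k\int_{a(-c)}^{a(c)}\Gamma(3y/2)\,dy$. If $c\le3$, part ii) of Lemma (3.1) allows us to enlarge the interval to $[1-c/3,1+c/3]$. Since $\Gamma$ is convex, the average over this interval is at most the average over $[0,2]$, namely

$$\frac13\int_0^3\Gamma(y)\,dy=\frac13\Big(\frac94+\frac{3\sqrt{13}}4+\log\frac{3+\sqrt{13}}2\Big)<2.05 .$$

This proves the assertion for $c\le3$. For $c\ge3$, enlarge the interval to $[0,\sqrt{1+c}\,]$ instead. The two enlargements agree at $c=3$, and the derivative in $c$ of the new integral is at most $\Gamma(3)/4<1$. Q.E.D.

We are going to show that the following is impossible for small $\varepsilon$.

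**(3.3) Assumption.** $\varepsilon\le0.03$, and there are an $\varepsilon$-pair and a bounded, non-decreasing, Lipschitz $f\ge0$ such that $\Lambda\operatorname{Ent}_{p\gamma}(f^2)>2D_q(f)$.

**(3.4) Lemma.** *Under (3.3) there are $R\ge4$, $\lambda\in[1,1.45^2)$, functions $p,q$, and a positive Lipschitz function $f=e^u$ with the following properties.*

i) *On $[-R,R]$, the function $f$ is strictly increasing and $(p,q)$ agrees with an $\varepsilon$-pair. Outside $[-R,R]$, $(p,q)=(1,0)$.*

ii) *One has*

$$\int(f^2-1)\,p\,d\gamma=\int fu\,p\,d\gamma=0. \tag{3.5}$$

iii) *The function $j(x)\equiv\lambda\varphi(x)^{-1}\int_x^\infty fu\,p\,d\gamma$ is positive, and almost everywhere*

$$f'=qj,\qquad(\varphi j)'=-\lambda pfu\,\varphi. \tag{3.6}$$

iv) *Put $W=\lambda s(u)^2-j^2$. Almost everywhere in $[-R,R]$, $p=1$ where $W>0$ and $p=\varepsilon$ where $W<0$.*

*Proof.* The strict inequality in (3.3) survives if we freeze $f$ outside a large interval $[-R,R]$ and raise $p$ to 1 there. Fix such an $R\ge4$. Let $1/\lambda$ be the supremum of $\operatorname{Ent}_{p\gamma}(f^2)/(2D_q(f))$, where $(p,q)$ runs over the $\varepsilon$-pairs with $p=1$ off $[-R,R]$, and $f$ over the non-constant, non-decreasing, absolutely continuous $f\ge0$ with $f'=0$ off $[-R,R]$. Then $\lambda<\Lambda\le1/B<1.45^2$. Also $\lambda\ge1$, because $L(\gamma)=1$ and $p,q\le1$.

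Take a maximizing sequence with $\int(f_n^2-1)p_n\,d\gamma=0$. Since $f_n^2\le1/Q(R)$, the entropies are bounded, and so are the numbers $D_{q_n}(f_n)$. If these tended to 0 along a subsequence, then $f_n\to1$ uniformly. Taking $b=\langle f_n\rangle$ in (0.1) and using Lemma (2.3), we would get

$$\operatorname{Ent}_{p_n\gamma}(f_n^2)\le(2+o(1))\operatorname{Var}_{p_n\gamma}(f_n)\le(2+o(1))D_{q_n}(f_n)/\Lambda,$$

contrary to $\lambda<\Lambda$. Thus, along a subsequence, $f_n\to f$ uniformly, $f_n'\to f'$ weakly in $L^2$, $(p_n,q_n)\to(p,q)$ in the weak* sense, and the entropies converge to $\operatorname{Ent}_{p\gamma}(f^2)>0$. The formula $D_q(f)=\sup_\xi\int(2\xi f'-q\xi^2)\,d\gamma$, with $\xi$ bounded, shows that $D_q(f)\le\liminf D_{q_n}(f_n)$. Hence $(f,p,q)$ maximizes $\frac\lambda2\operatorname{Ent}_{p\gamma}(f^2)-D_q(f)$, and the first integral in (3.5) vanishes.

Put $J(x)=\lambda\int_x^\infty f\log f\,p\,d\gamma$, and note that $J(R)>0$. Varying $f'$ with $f(-R)$ fixed shows that $J\le\varphi f'/q$ almost everywhere on $[-R,R]$, with equality where $f'>0$. Adding a constant to $f$ shows that $J(-\infty)\le0$, with equality if $f(-R)>0$. If $J(-\infty)$ were negative, then $f$, and with it $J'$, would vanish up to the first zero of $J$, which is absurd. So $J(-\infty)=0$. Since $J$ is first non-decreasing and then non-increasing, $J\ge0$. Therefore $\varphi f'=qJ$ almost everywhere on $[-R,R]$.

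Suppose that $f$ had a zero. Just to the right of its last zero we would have $f'\le CJ\le C'f|\log f|$. Then $\log|\log f|$ would be Lipschitz there, which is impossible. Thus $0<f(-R)<1<f(R)$, and so $J>0$ everywhere. After redefining $q$ to be 0 off $[-R,R]$, we have i), ii) and iii).

Finally, move $(p,q)$ toward another admissible pair $(\tilde p,\tilde q)$, keeping $f$ fixed. The first variation is $\int W(\tilde p-p)\,d\gamma$. It cannot be positive, and iv) follows. Q.E.D.

Let $x_0\in(-R,R)$ be the zero of $u$. The next lemma says that the extremal energy is a single barrier.

**(3.7) Lemma.** *There are points $-4<x_-<x_0<x_+<4$ such that $W(x_\pm)=0$, $W<0$ on $(x_-,x_+)$, and $W>0$ at all but finitely many of the remaining points of $[-R,R]$. Moreover, $u(x_+)<4$.*

*Proof.* Put $k=(1+\varepsilon)\sqrt\lambda\le\frac32$. By (3.6), $W'=2j\,(\lambda(1+\varepsilon)fu-xj)$ on $[-R,R]$, so $W$ is continuously differentiable there. Also $W(x_0)<0$. At a zero of $W$,

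$$W'=2j^2\big(k\,a(u)\operatorname{sgn}u-x\big). \tag{3.8}$$

At $x=\pm R$ we have $W=\lambda s(u)^2\big(1-\lambda a(u)^2/h(R)^2\big)$, and $h(R)>R$. In particular, $W(-R)>0$.

Let $x_2$ be the last point of $[x_0,R]$ at which $W\le0$, and put $u_2=u(x_2)$. Whether $x_2<R$ or $x_2=R$, the preceding formulas give

$$x_2\le ka(u_2)\le\tfrac32\sqrt{1+u_2}.$$

Since $p=1$ beyond $x_2$, (3.5) gives $e^{2u_2}Q(x_2)\le1$. By iv) of Lemma (3.1), $u_2<4$. Hence $x_2<4\le R$ and $W(x_2)=0$.

Suppose that $x_1\in(x_0,x_2)$ is a zero of $W$ with $W'(x_1)\le0$, and put $u_1=u(x_1)$. Then $x_1\ge ka(u_1)$. By iii) of Lemma (3.1),

$$x_2^2-x_1^2\le\tfrac94\big(a(u_2)^2-a(u_1)^2\big)\le\log\frac{s(u_2)^2}{s(u_1)^2}.$$

But $\varphi j$ is strictly decreasing beyond $x_0$ and equals $\sqrt\lambda\,s(u)\varphi$ at $x_1$ and at $x_2$. This gives the opposite strict inequality. So $W'>0$ at every zero in $(x_0,x_2)$, and there is at most one such zero. Take $x_+$ to be the first zero to the right of $x_0$.

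To the left of $x_0$, the factor $-ka(u)-x$ in (3.8) is strictly decreasing in $x$. It is non-positive at the leftmost zero of $W$, which is therefore at least $-k$. It is negative at any later zero, so there is at most one of these. Take $x_-$ to be the last zero to the left of $x_0$. Q.E.D.

We now compare the two sides of the barrier. For $\sigma=\pm$, put

$$t_\sigma=\sigma x_\sigma,\qquad c_\sigma=u(x_\sigma),\qquad \delta=c_+-c_-+|t_+-t_-|.$$

Thus $|t_\sigma|<4$ and $c_-<0<c_+<4$. Since $f$ may be arbitrarily close to a constant, errors have to be measured relative to $\delta$.

Suppose that (3.3) holds along a sequence $\varepsilon\to0$. From here on, $C$ denotes constants which are independent of the term of the sequence, and in particular of $R$. We call $(z_+,z_-)$ *negligible* if

$$|z_\sigma|\le C\varepsilon\qquad\text{and}\qquad|z_+-z_-|\le C\varepsilon\delta.$$

**(3.9) Lemma.** *Along a subsequence, $|c_\sigma|\le C$ and*

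$$h(t_\sigma)=\sqrt\lambda\,a(c_\sigma)(1+z_\sigma). \tag{3.10}$$

*Moreover, if $F(u)$ is either $ue^u$ or $(\sinh u-u)e^u$, then*

$$\int_{\{\sigma u>0\}}F(u)\,p\,d\gamma=F(c_\sigma)Q(t_\sigma)(1+z_\sigma). \tag{3.11}$$

*In each case $(z_+,z_-)$ stands for some negligible pair.*

*Proof.* On the side $\sigma$ use the variable $t=\sigma x$, and set $g_\sigma=u/c_\sigma$ and $y_\sigma=j/(f|c_\sigma|)$. With the subscripts dropped, (3.6) and $W(x_\sigma)=0$ become

$$g'=qy,\qquad(\varphi y)'=-(\lambda pg+cqy^2)\varphi,\qquad g(t_\sigma)=1,\qquad y(t_\sigma)=\frac{\sqrt\lambda}{a(c)}. \tag{3.12}$$

Consider first $t>t_\sigma$. Here $p=1$, while $q=\varepsilon$ for $t<R$ and $q=0$ for $t>R$. The function $\psi=y/g$ satisfies

$$(\varphi\psi)'=-\big(\lambda+q(1+u)\psi^2\big)\varphi,$$

and $\varphi\psi\to0$ at infinity. For $t\le R$, the inequality $W\ge0$ says that $\psi^2\le\lambda/a(u)^2$. The function $(1+u)^+/a(u)^2$ is bounded, by i) of Lemma (3.1). Hence $\psi\le C/h(t)\le C/(5+t)$.

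At $t=t_\sigma$ this bounds $a(c_\sigma)$ from below, so $|c_\sigma|\le C$. It also gives $g'/g\le C\varepsilon/(5+t)$. For small $\varepsilon$ we conclude, in turn, that

$$1\le g\le5+t,\qquad y\le C,\qquad g-1\le C\varepsilon(5+t). \tag{3.13}$$

By (3.12),

$$e_\sigma(t)\equiv y_\sigma(t)-\frac{\lambda}{h(t)}=\frac1{\varphi(t)}\int_t^\infty\big(\lambda(g_\sigma-1)+c_\sigma qy_\sigma^2\big)\,d\gamma . \tag{3.14}$$

Since $\varphi(t)^{-1}\int_t^\infty(5+\tau)\,\gamma(d\tau)\le C$ for $t\ge-4$, we have $|e_\sigma|\le C\varepsilon$. Differentiating (3.14) then gives $|e_\sigma'|\le C\varepsilon$ on $[t_\sigma,4]$.

Put $t_1=\max\{t_+,t_-\}$ and $Y=\sup_{t\ge t_1}|y_+-y_-|<\infty$. The two sides have the same $q$ on $(t_1,\infty)$. So $|g_+-g_-|\le C\varepsilon\delta+\varepsilon Y(5+t)$ there. Inserting this in (3.14) and using $|c_\sigma|\le\delta$, we find $Y\le C\varepsilon(\delta+Y)$. Thus, for small $\varepsilon$,

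$$Y\le C\varepsilon\delta,\qquad|g_+-g_-|\le C\varepsilon\delta(5+t)\quad\text{for }t\ge t_1. \tag{3.15}$$

It follows that $(e_+(t_+),e_-(t_-))$ is negligible. Now (3.10) holds with $z_\sigma=e_\sigma(t_\sigma)h(t_\sigma)/\lambda$.

To prove (3.11), write $F(u)=u^nS(u)$, where $n$ is 1 or 3 and $S$ is smooth and positive. Put $K(c,g)=g^nS(cg)/S(c)$. The left side of (3.11), divided by $F(c_\sigma)$, is

$$Q(t_\sigma)+\int_{t_\sigma}^\infty\big(K(c_\sigma,g_\sigma)-1\big)\,d\gamma+\varepsilon\int_{\sigma x_0}^{t_\sigma}K(c_\sigma,g_\sigma)\,d\gamma .$$

Because $1/Q$ is smooth on $[-4,4]$, it suffices to show that each of the last two terms forms a negligible pair.

For the first, write $K-1=(g-1)K_1$. When $|c|\le C$ and $g\ge1$, the function $K_1$ and its first derivatives are bounded by $Ce^{Cg}$. By (3.13), the integrand is at most $C\varepsilon e^{C(5+t)}$ in absolute value. By (3.13) and (3.15), the two integrands differ by at most $C\varepsilon\delta e^{C(5+t)}$ for $t\ge t_1$. The interval between $t_+$ and $t_-$ contributes at most $C\varepsilon\delta$. Hence this pair is negligible.

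In the last term, $(p,q)=(\varepsilon,1)$. So $g_\sigma$ is obtained by solving

$$g''=tg'-\varepsilon\lambda g-c(g')^2$$

backward from the data in (3.12) until it first vanishes. The integral is thus a function $\mathcal N(t_\sigma,c_\sigma,\lambda,\varepsilon)$, with the same $\mathcal N$ on both sides. Pass to a subsequence along which both sets of arguments converge. When $\varepsilon=0$, the derivative of $(e^{cg}-1)/c$, read as $g$ if $c=0$, is a positive constant multiple of $1/\varphi$. The limiting solutions therefore reach 0 at a finite point and with positive slope. By smooth dependence on parameters, $\mathcal N$ is continuously differentiable near each of the two limit points.

In particular, the two values of $\mathcal N$ are bounded. They also differ by at most $C\delta$: if the limit points coincide, this is the mean value theorem, and otherwise $\delta$ is bounded below. Multiplying by $\varepsilon$ gives a negligible pair. Q.E.D.

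**(3.16) Lemma.** *There is an $\varepsilon_0\in(0,0.03]$ such that (3.3) fails for all $\varepsilon\le\varepsilon_0$.*

*Proof.* Otherwise Lemma (3.9) applies. By (3.5), both choices of $F$ satisfy $\int F(u)\,p\,d\gamma=0$. Hence, for both,

$$\log\frac{F(c_+)Q(t_+)}{|F(c_-)|Q(t_-)}=O(\varepsilon\delta).$$

Subtract one of these relations from the other. Since $(\sinh c-c)/c^3$ increases for $c>0$, we get $\log(c_+/|c_-|)=O(\varepsilon\delta)$. The relation for $F=ue^u$ now reads

$$\log\frac{Q(t_-)}{Q(t_+)}=c_+-c_-+O(\varepsilon\delta).$$

The absolute value of the left side is at least $h(-4)|t_+-t_-|$. Writing $c=c_+$, we conclude for small $\varepsilon$ that $\delta\le Cc$, that $c_-=-c+O(\varepsilon c)$, and that

$$T(h(t_+))-T(h(t_-))=2c+O(\varepsilon c).$$

On the other hand, put $k=h(t_+)/a(c)$. By (3.10), $k\le1.46$ for small $\varepsilon$, and $h(t_-)=ka(-c)+O(\varepsilon c)$. Lemma (3.2) therefore gives

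$$T(h(t_+))-T(h(t_-))\le\tfrac{41}{30}(1.46)\,c+O(\varepsilon c)\le1.996\,c+O(\varepsilon c).$$

Dividing by $c>0$ and letting $\varepsilon\to0$, we reach a contradiction. Q.E.D.

We can now assemble the main result.

**(3.17) Theorem.** *There is an $M_0<\infty$ such that, for $M\ge M_0$,*

$$L_M=P_M=\max_{r>0}L(\gamma_{M,r})=\frac{e^M}{\Lambda(e^{-M})}.$$

*Furthermore, for every $M>0$, every $\mu$ satisfying (0.3), and every measurable $0\le U\le M$,*

$$L(e^{-U}\mu)\le Be^M(1+e^{-M})^2=4B\cosh^2(M/2).$$

*No constant smaller than $B$ has this property, and (0.5) holds.*

*Proof.* Put $M_0=-\log\varepsilon_0$. For $M\ge M_0$, Lemmas (3.16) and (1.2) give $L_M\le e^M/\Lambda$. The first assertion then follows from Theorem (2.2) and $P\le L$.

Now let $M$ be arbitrary, and let $(p,q)$ be an $\varepsilon$-pair. Put $\varepsilon'=\min\{\varepsilon,\varepsilon_0\}$ and $\theta=(1+\varepsilon')/(1+\varepsilon)$. Then $(\theta p,\theta q)$ is an $\varepsilon'$-pair. For every bounded, non-decreasing, Lipschitz $f\ge0$, Lemma (3.16) and Theorem (2.2) give

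$$\operatorname{Ent}_{p\gamma}(f^2)\le\frac{2}{\theta^2\Lambda(\varepsilon')}\,D_q(f)\le2(1+\varepsilon)^2B\,D_q(f).$$

Lemma (1.2) yields the upper bound. The lower bound in (0.5) is (0.4), and letting $M\to\infty$ there shows that $B$ cannot be lowered. Q.E.D.

*Remark.* The theorem also confirms that, without a hypothesis such as (0.3), the factor $e^M$ in (0.2) is exact. Take $r$ as in (0.4), let $\mu$ be the normalization of $\gamma_{N,r}$, and let $U=M$ on $(-r,r)$ and $U=0$ elsewhere. Then

$$\frac{L(e^{-U}\mu)}{L(\mu)}\ge\frac{e^M}{(1+e^{-N})^2}\longrightarrow e^M\qquad\text{as }N\to\infty .$$
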